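# Throughput Versus Transmit Power in Fixed Wireless Networks With Arbitrary Reciprocal Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much multi-hop throughput a given transmit power guarantees when the channel gains are static and reciprocal but otherwise arbitrary. Links are point-to-point, interference is treated as noise, flows may be split, and power and modulation may change between slots. The rates are $z=1,\dots,Z$, and rate $z$ has an SINR threshold between $2^z$ and a fixed multiple of it. Suppose that the flows have routes of $h$ hops on average, and that every hop has SNR at least $\mu$, enough for the lowest rate. We prove that, for each $\varepsilon\in(0,1)$, the total throughput is at least a network-independent constant times $\min\{Z,\log(1+\mu^{1-\varepsilon}/h)\}$. Some such networks cannot exceed $\min\{Z,\log(1+\mu/h)\}$. The lower bound comes from a local result: given a power margin slightly superlinear in the local hop load, a route need be charged only once in each neighborhood, up to a constant factor. For gateway traffic on $N$ nodes, a fixed modulation set and route SNR at least $N^\gamma$, we also determine the approximability of the throughput. The best polynomial-time ratio has exponent $1-\gamma$ for $0<\gamma<1$, unless P = NP, and is constant for $\gamma>1$. Without reciprocity, a ratio of $N^{1-\varepsilon}$ is NP-hard for every $\gamma$.

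**Index Terms**—Capacity, channel reciprocity, mesh networks, power control, routing and scheduling.

## I. INTRODUCTION

Karnik, Iyer and Rosenberg [1] asked what throughput a given wireless network can achieve, and how it should be configured. Their formulation allows any matrix of channel gains, and it treats every pair of nodes as a potential link. They showed that more power never lowers the throughput, and that the optimum is NP-hard to compute for general conflict structures. They gave a partial answer to whether power should buy range or data-rate.

Most later guarantees assume that gains decay with distance, an assumption that walls and shadowing can break. Without it, even choosing the links of one slot is very hard to approximate. The elementary fallback is to activate one link at a time, which loses a factor $h$ on routes of $h$ hops.

We replace geometry by *reciprocity*: the gain from $u$ to $v$ equals the gain from $v$ to $u$. We then consider two questions.

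- Q1. How much throughput does a given power guarantee, whatever the environment?
- Q2. Can a configuration achieving it be found efficiently, and what must it look like?

Reciprocity helps because a downstream node that interferes strongly with an upstream node also offers it a shortcut. The shortcuts interfere with each other in turn, and the difficulty is to use shortcuts of all lengths together while losing only a constant factor.

Our contributions, in the model of Section III-A, are as follows.

C1. We give a sufficient condition for arbitrary traffic in reciprocal networks (Proposition 3.1). Conflict constraints normally charge a route for every hop that it makes in a neighborhood. With a sufficient power margin, one charge per neighborhood suffices, up to a constant. The margin depends on local quantities rather than on the network size.

C2. We answer Q1 up to a constant and an arbitrarily small change in an exponent (Proposition 3.2). In the worst reciprocal environment, $h$ hops of SNR $\mu$ behave like one link of SNR about $\mu/h$.

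C3. For gateway traffic and a fixed modulation set, we determine how approximability depends on power (Proposition 4.1). We also show that, already on a line, approaching the optimum can require an unbounded number of link ranges and routes (Proposition 4.2).

Section II reviews earlier work. Sections III and IV state the results, Section V discusses their limits, and Section VI concludes. Section VII contains the proofs.

## II. RELATED WORK

Jain *et al.* [2] posed multi-hop throughput as a linear program over independent sets and proved it hard for arbitrary conflict graphs. Monotonicity in the transmit power appears in [1] and [3]. Proposition 3.2 quantifies what the additional power guarantees.

For geometric gains, Kesselheim [4] approximates the largest feasible link set under power control within a constant. Even, Matsri and Medina [5] obtain polylogarithmic ratios for multi-hop throughput. Halldórsson and Tonoyan [6] obtain ratios that are doubly logarithmic in the diversity of link lengths and rates.

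For arbitrary gains, the closest work is that of Bodlaender and Halldórsson [7]. Their ratio for the one-slot problem is exponential in a parameter measuring how far the gains are from a metric, and they prove that this is unavoidable. Our bounds involve no such parameter. This is possible because the links of a multi-hop network are not prescribed.

Kannan and Viswanath [8] use reciprocity to approach the cut-set bound for several channel models, with multi-user coding at the physical layer. We allow only point-to-point links. Ezzeldin, Sengupta and Fragouli [9] compare the best route with the information-theoretic capacity, and Sikora *et al.* [10] optimize the number of hops on a line.

Our proof borrows several tools:

- Throughput reduces to a priced one-slot problem by duality and approximate separation [11], [12].
- Power exponents serve as node potentials in work on treating interference as noise [13].
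- Moscibroda and Wattenhofer [14] showed that power control lets links of very different lengths coexist.
- Our length-dependent powers and separation rule are modeled on [6]. Here, lengths are measured in dual prices instead of physical space.

We also use Vitali's covering argument, shifting, and random sampling with alteration.

## III. PROBLEM FORMULATION AND THROUGHPUT BOUNDS

### A. Assumptions and the Model

Logarithms are to base 2. There are $N$ nodes, and each ordered pair $l=(l_o,l_d)$ of distinct nodes is a link.

*Gains:* Let $g_{uv}\ge0$ be the signal-to-noise ratio (SNR) at $v$ when $u$ transmits at full power. The gains are known and do not vary with time. The network is *reciprocal* if $g_{uv}=g_{vu}$ for all $u,v$.

*Modulations:* Modulation $z\in\{1,\dots,Z\}$ has rate $z$ and threshold $\beta(z)$, where
$$2^z\le\beta(z)\le\Gamma2^z$$
for a constant $\Gamma\ge1$. We allow $Z=\infty$.

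*Schedules:* An *activation* is a set of node-disjoint links, with powers $p_l\in(0,1]$ and modulations $z_l$. Each of its links must meet the signal-to-interference-and-noise (SINR) requirement
$$\frac{p_l\,g_{l_ol_d}}{1+\sum_{l'\ne l}p_{l'}\,g_{l'_ol_d}}\ \ge\ \beta(z_l).$$
A schedule shares time among activations, and the capacity of a link is its time-averaged rate. End-to-end rates are *achievable* if they can be routed, with splitting, within the capacities of some schedule. This is the linear program of [1, Sec. III-D], with every power up to the maximum available.

In running-time claims, $\Gamma$, $\varepsilon$ and the traffic data are rational. Operations on real numbers, including powers and logarithms, have unit cost.

### B. Charging Each Route Once

Choose any symmetric and reflexive *neighbor* relation $\sim$ on the nodes, and put
$$\mathcal N_v=\{u:u\sim v\},\qquad \sigma=1+\max_v\sum_{u\not\sim v}g_{uv}.$$
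Thus $\sigma$ bounds the noise plus the interference from non-neighbors. Declaring all nodes to be neighbors is allowed, and gives $\sigma=1$.

Consider finitely many *reference routes* $r$. Each is a simple path from a node $r_s$ to another node $r_d$, and has a weight $x_r>0$. We write $r\cap\mathcal N_v$ for the set of its nodes in $\mathcal N_v$.

*Proposition 3.1:* Let the network be reciprocal. Let $0<\varepsilon\le1$ and $\Delta\ge2$, and let $R\le Z$ be a positive integer. Suppose that every node $v$ on a reference route satisfies
$$\sum_{r:\ r\cap\mathcal N_v\ne\emptyset}x_r\le1,\tag{1}$$
$$\sum_r x_r\,|r\cap\mathcal N_v|\le\Delta,\tag{2}$$
and that every hop $(u,v)$ of a reference route satisfies
$$g_{uv}\ge 8\Gamma\sigma\,4^R\Delta^{1+\varepsilon}.\tag{3}$$
Then the rates $\kappa Rx_r$ from $r_s$ to $r_d$ are simultaneously achievable, where $\kappa=2^{-26}\varepsilon^3/\Gamma$. A configuration achieving them can be computed in deterministic polynomial time.

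*Proof:* In Sections VII-A to VII-D. □

*Remark:* Scheduling the given hops greedily guarantees rates of order $Rx_r/\Delta$. The proposition removes the factor $\Delta$ in exchange for the margin (3). The traffic may leave the reference routes.

*Remark:* Given (1), condition (2) always holds with $\Delta=\max\{2,\max_v|\mathcal N_v|\}$. The total weight $\sum_rx_r$ is not restricted, so distant parts of a large network can operate concurrently.

### C. Throughput as a Function of Power

Give the flows $f$ shares $\omega_f>0$ that sum to 1. Let $\lambda^*$ be the largest $\lambda$ for which the rates $\lambda\omega_f$ are achievable. With equal shares, $\lambda^*$ is the max-min rate of [1] multiplied by the number of flows.

Call an instance *$(\mu,h)$-connected* if each flow $f$ has a route of $h_f$ hops, all of SNR at least $\mu$, with $\sum_f\omega_fh_f\le h$. For fixed routes, $\mu$ is proportional to the power budget.

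*Proposition 3.2:* Let $\mu\ge2\Gamma$, and let $h$ be a positive integer.

1) For each $\varepsilon\in(0,1)$ there is $c=c(\varepsilon,\Gamma)>0$ such that every reciprocal $(\mu,h)$-connected instance satisfies
$$\lambda^*\ge c\,\min\Big\{Z,\ \log\Big(1+\frac{\mu^{1-\varepsilon}}h\Big)\Big\}.$$
A configuration meeting this bound can be computed in polynomial time.

2) Some reciprocal $(\mu,h)$-connected instance with one flow satisfies
$$\lambda^*\le\min\Big\{Z,\ \log\Big(1+\frac\mu h\Big)\Big\}.$$

*Proof:* In Section VII-E. □

*Remark:* The guarantee grows almost linearly with power until $\mu$ is roughly $h$. It then grows logarithmically, until it is limited by $Z$. Part 2 also shows that the exponent of $\Delta$ in (3) cannot be taken below 1.

We speak of *gateway traffic* when one node is an end of every flow. The gateway uses one link at a time, so $\lambda^*\le Z$.

*Remark:* For gateway traffic in a Gaussian network with gains at most $g_{\max}$, the cut-set bound at the gateway limits every coding scheme to a total rate of $2\log(1+N^2g_{\max})$. Suppose in part 1 that $\mu\ge N^{1+\varepsilon}$, $Z\ge\log\mu$ and $g_{\max}\le\mu^A$. Applying part 1 with $h\le N$ and a smaller $\varepsilon$ gives $\lambda^*=\Omega(\log\mu)$. Point-to-point relaying is then within a factor depending only on $\varepsilon,A,\Gamma$ of the information-theoretic capacity.

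## IV. COMPLEXITY AND STRUCTURE

### A. Computational Complexity

*Proposition 4.1:* Fix a finite modulation set and rational numbers $\gamma,\varepsilon>0$. Consider gateway traffic in which every flow has a route whose hops have SNR at least $\max\{2\Gamma,N^\gamma\}$.

1) On reciprocal networks, $\lambda^*$ can be approximated in polynomial time within a constant if $\gamma>1$, and within $O(N^{1-\gamma+\varepsilon})$ if $\gamma\le1$.

2) If $\gamma<1$, approximating $\lambda^*$ within $N^{1-\gamma-\varepsilon}$ is NP-hard on reciprocal networks, even for one flow.

3) Without reciprocity, approximating $\lambda^*$ within $N^{1-\varepsilon}$ is NP-hard for every $\gamma$, even for one flow.

*Proof:* In Section VII-F. □

### B. Range or Data-Rate

The configurations behind Proposition 3.1 mix links of many ranges. The next result shows that this can be necessary, even under ordinary path loss.

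*Proposition 4.2:* Take nodes $0,\dots,h$ with $g_{uv}=(h/|u-v|)^4$, and one flow from $0$ to $h$. Let $Z\ge\log h$ and fix $\Gamma$. As $h\to\infty$, $\lambda^*=\Theta(\log h)$, whereas:

1) a configuration whose link lengths lie in $k$ of the octaves $[2^j,2^{j+1})$ achieves $O(k)$;

2) a configuration with one modulation achieves $O(\log\log h)$;

3) in any configuration, each route carries $O(\log\log h)$.

*Proof:* In Section VII-G. □

Thus neither short hops nor long hops suffice in this network. A constant fraction of the optimum needs a constant fraction of all octaves.

## V. PRACTICAL ISSUES

The constant $\kappa$ is very small and has not been optimized. The results describe scaling, and do not give useful numerical bounds for networks of the size computed in [1].

The construction needs fine power control and reciprocal propagation gains. Unequal power budgets and noise levels can be accommodated by designing for the smallest budget and the largest noise. The output is a static schedule with polynomially many activations, which fits the offline configuration proposed in [1].

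## VI. CONCLUSION

Reciprocity and a power margin slightly superlinear in the local hop load allow a route to be charged once per neighborhood, up to a constant. This gives a nearly tight worst-case relation between power and throughput, and the approximability exponent of gateway throughput for a fixed modulation set. We have not determined the best dependence on $\varepsilon$, or whether constant throughput is guaranteed when $\mu$ is proportional to $h$.

## VII. PROOFS

Give the links prices $w_l\ge0$. Let $d(u,v)$ be the least price of a path from $u$ to $v$, and put $W=\sum_rx_r\,d(r_s,r_d)$. The main work is the following lemma.

*Lemma 7.1:* Under the hypotheses of Proposition 3.1, one can find in polynomial time an activation with $\sum_lw_lz_l\ge2\kappa RW$.

We first select hops that are well spread in the price distance. A greedy procedure then generates candidate links at every scale. Finally, we show that a random sample of the candidates can be made feasible at a small loss.

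Assume $W>0$, and put
$$\eta=\varepsilon/3,\quad \alpha=1+\eta,\quad \tau=1+\eta/2,\quad \theta=2\Gamma\sigma,$$
$$\delta(u,v)=\max\{d(u,v),d(v,u)\}.$$
An object located at a node inherits $\sim$, $\delta$ and $g$ from that node.

### A. Selecting Hops

Fix a reference route $r$, and let $\varphi(u)=d(r_s,u)$. Then $|\varphi(u)-\varphi(v)|\le\delta(u,v)$. Each hop $(u,v)$ with $\varphi(u)<\varphi(v)$ defines an interval $[\varphi(u),\varphi(v)]$. These intervals cover $(0,d(r_s,r_d))$.

Repeatedly select a longest remaining interval $I$, and discard all others at distance at most $|I|$ from it. The discarded intervals lie in the concentric interval of length $5|I|$. Hence the selected lengths sum to at least $d(r_s,r_d)/5$.

Place a *mark* at each end of each selected hop. A mark $t$ has *size* $m_t=|I|$, *weight* $x_t=x_r$ and *mass* $x_tm_t$. Distinct marks of one route satisfy
$$|\varphi(t)-\varphi(t')|\ge\max\{m_t,m_{t'}\},\tag{4}$$
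so they lie at distinct nodes. Over all routes, the total mass $M_0$ is at least $2W/5$.

*Lemma 7.2:* Let $v$ lie on a reference route, and let $y>0$.

1) The marks $t\sim v$ with $m_t\le y$ and $\delta(t,v)\le y$ have total mass at most $3y$.

2) The marks $t\sim v$ with $\delta(t,v)<m_t$ have total weight at most 2.

*Proof:* Consider one route. In part 1, the intervals of length $m_t$ centered at the points $\varphi(t)$ have disjoint interiors, by (4). They lie within $3y/2$ of $\varphi(v)$, so the sizes sum to at most $3y$. In part 2, (4) allows at most one mark with $\varphi(t)\ge\varphi(v)$ and one with $\varphi(t)<\varphi(v)$. Multiply by $x_r$ and sum using (1). □

We now make three simplifications.

*Removing crowded marks.* Call $t$ *crowded* if the marks $t'\sim t$ have total mass greater than $4\Delta m_t$. By (2), the crowded marks have total mass at most
$$\frac1{4\Delta}\sum_tx_t\sum_{t'\sim t}x_{t'}m_{t'}\le\frac{M_0}4 .$$
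Delete both marks of every hop that has a crowded mark. Mass at least $M_0/2$ remains.

*Separating sizes.* Let $B=2^{\lceil\eta\log\Delta\rceil}$, so that $\Delta^\eta\le B\le2\Delta^\eta$. *Band* $k\in\mathbb Z$ consists of the marks with $B^k\le m_t<B^{k+1}$. Keep only the heaviest residue class of bands modulo $1+\lceil1/\eta\rceil$. This modulus is at most $2/\eta$, so the remaining mass $M_1$ is at least $\eta W/10$. Sizes in different remaining bands differ by a factor of at least $\Delta$.

*Equalizing masses.* Suppose that $n$ marks remain, and let $a=M_1/(2n)$. Replace each mark $t$ by $\lfloor x_tm_t/a\rfloor$ *atoms* of mass $a$, with the node, size and band of $t$. There are at most $2n$ atoms, and their total mass $M$ satisfies
$$M\ge M_1/2\ge\eta W/20.\tag{5}$$
Since $x_t\le1$, each atom $i$ has $a\le m_i$. The two ends of a hop receive equally many atoms, which we pair off as *twins*.

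Within band $k$, write $L=\Delta B^{k+1}$. A pair of atoms $\{i,j\}$ is *admissible* if $i\sim j$, they lie in the same band, and $\delta(i,j)\ge\max\{m_i,m_j\}$. Its *scale* is
$$s(i,j)=\lfloor\log\min\{\delta(i,j),L\}\rfloor .$$
Since $B^k$ is a power of two, a pair of scale $s$ satisfies
$$1\le L/2^s\le2\Delta^{1+\eta},\qquad 2^{s+1}>\max\{m_i,m_j\}.\tag{6}$$

For every atom $i$ and real $y$,
$$a\cdot\#\{j:\{i,j\}\text{ admissible},\ s(i,j)\le y\}\le8\cdot2^y.\tag{7}$$
If $2^{y+1}<L$, this follows from part 1 of Lemma 7.2. Otherwise, since $i$ comes from an uncrowded mark, the left side is at most $4\Delta m_i\le4L\le8\cdot2^y$.

### B. Candidate Links

The *level* of an admissible pair of scale $s$ is
$$\ell_{ij}=\big\lfloor\log\big(g_{ij}(2^s/L)^\alpha/\theta\big)\big\rfloor,$$
with $\ell_{ij}=-\infty$ if $g_{ij}=0$. By reciprocity, the level does not depend on the order of $i$ and $j$. We have
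$$\theta\,2^{\ell_{ij}}(L/2^s)^\alpha\le g_{ij}\le2\theta\,2^{\ell_{ij}}(L/2^s)^\alpha.\tag{8}$$

Twins are neighbors, because their gain exceeds $\sigma$, and so they form an admissible pair. By (6), $(L/2^s)^\alpha\le4\Delta^{1+\varepsilon}$. Hence, by (3), their level is at least $2R$.

Each atom has an integer *floor*, initially 0, and is *open* while its floor is below $R$. We process the scales in decreasing order. Let $F_s(i)$ be the floor of $i$ after all scales $\ge s$ have been processed.

At scale $s$, consider the admissible pairs of that scale whose atoms are both open and whose *residual*
$$\ell_{ij}-F_{s+1}(i)-F_{s+1}(j)$$
is positive. Form a maximal matching greedily, in order of decreasing residual. Each matched pair $e$ becomes a *candidate* of scale $s_e=s$. Let $b_e$ be the smaller of its residual and $R$, and raise the floors of both its atoms by $b_e$.

Floors stay below $2R$, and an atom belongs to at most one candidate per scale. A candidate $e=\{i,j\}$ of scale $s$ satisfies
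$$\ell_{ij}\ge F_{s+1}(i)+F_{s+1}(j)+b_e.\tag{9}$$

*Lemma 7.3:*

1) If an admissible pair of scale $s$ has $F_s(i),F_s(j)<R$, then $\ell_{ij}\le F_s(i)+F_s(j)$.

2) $a\sum_eb_e\ge RM/4$.

*Proof:* Part 1 is immediate unless the pair had a positive residual. In that case it shares an atom with a candidate $e$ of scale $s$ whose residual is at least as large. That atom remains open, so $b_e<R$. Its floor therefore rose by the whole residual of $e$, which proves part 1.

Twins have level at least $2R$. By part 1, at least one atom of each twin pair ends with floor at least $R$. The final floors sum to $2\sum_eb_e$, which proves part 2. □

Orient each candidate from a node $u$ to a node $v$ so that $d(u,v)=\delta(u,v)$. It is then a link of price at least $2^{s_e}$.

### C. Sampling an Activation

Let $q=2^{-12}\eta^2/\Gamma$. Sample the candidates independently, with indicators $X_e$ satisfying
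$$\Pr(X_e=1)=qa2^{-s_e}.$$
By (6), this probability is at most $2q$. Also by (6), the expected number of sampled candidates containing an atom $i$ is at most $4qa/m_i$. Summed over the atoms of a mark $t$, it is at most $4qx_t$.

Below, $e$ and $e'$ are distinct candidates of scales $s$ and $s'$, and
$$\psi(s,s')=\tfrac12(s+s')+\tfrac14|s-s'|.$$
We account for three kinds of interference.

*Blocking.* Say that $e'$ *blocks* $e$ if some atoms $i\in e$ and $i'\in e'$ with $i\sim i'$ satisfy one of the following:

- B1. $i'$ lies in a higher band than $i$.
- B2. $\delta(i,i')<m_{i'}$.
- B3. $\{i,i'\}$ is admissible, $s'\ge s$, and $s(i,i')\le\psi(s,s')$.

Let $K_e$ count the sampled candidates that block $e$, and fix $i\in e$. The marks relevant to B1 have total mass at most $4\Delta m_i$ and sizes at least $\Delta m_i$. Their total weight is thus at most 4, and they contribute at most $16q$ to $\mathbb EK_e$. By Lemma 7.2, B2 contributes at most $8q$. By (7), B3 contributes at most
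$$\sum_{s'\ge s}8q\,2^{\psi(s,s')-s'}=\frac{8q}{1-2^{-1/4}}<51q.$$
Summing over both atoms of $e$,
$$\mathbb EK_e\le150q.\tag{10}$$

Suppose that neither of two candidates blocks the other. Then they are node-disjoint, by B2. Moreover, any neighboring atoms $i\in e$ and $i'\in e'$ form an admissible pair of scale greater than $\psi(s,s')$.

*Rate penalties.* A short link near an end of a long link may have to give up some rate. Put $\hat F_s(i)=F_s(i)$ if $F_s(i)<R$, and $\hat F_s(i)=3R$ otherwise.

Suppose that $i\in e$ and $i'\in e'$ form an admissible pair of scale $y$, with $s<y\le s'$. Let
$$D=\hat F_y(i')-\hat F_{s'+1}(i')\ge0.$$
The *penalty* of $(e',i')$ on $(e,i)$ is the length of
$$[F_{s+1}(i),F_s(i)]\cap[F_y(i),F_y(i)+D].$$
Since $F_y(i)\le F_{s+1}(i)$, it equals
$$\min\big\{b_e,\ (F_y(i)+D-F_{s+1}(i))^+\big\}.\tag{11}$$
All other penalties are zero. Let $P_{e,i}$ be the sum of the penalties on $(e,i)$ from sampled candidates, and let $P_e=\sum_{i\in e}P_{e,i}$.

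The intervals $[F_{s+1}(i),F_s(i)]$ of different candidates at $i$ have disjoint interiors. Hence, for fixed $(e',i')$ and $i$, the penalties summed over *all* $e\ni i$ are at most $D$. This is why the loss does not grow with the number of scales. By independence and (7),
$$\mathbb E\sum_eX_e2^{s_e}P_e\le8q^2a\sum_{i'}\sum_{s'}\sum_{y\le s'}2^{y-s'}\big(\hat F_y(i')-\hat F_{s'+1}(i')\big).$$
Expand each difference into the increments $\hat F_k(i')-\hat F_{k+1}(i')$ with $y\le k\le s'$. Each increment receives the coefficient $\sum_{y\le k}\sum_{s'\ge k}2^{y-s'}=4$. The increments of one atom sum to at most $3R$. Therefore
$$\mathbb E\sum_eX_e2^{s_e}P_e\le96q^2RM.\tag{12}$$

*Accumulated interference.* Let $j$ be the receiving atom of $e$. Consider each sampled $e'\ne e$ whose transmitting atom forms with $j$ an admissible pair of some scale $y>\psi(s,s')$. Let $Y_e$ be the sum of $2^{\tau s'+\eta s/2-\alpha y}$ over these $e'$. Using (7), and $1-2^{-x}\ge x/2$ for $x\in[0,1]$,
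$$\mathbb EY_e\le8q\sum_{s'}\sum_{y>\psi(s,s')}2^{\eta((s+s')/2-y)}\le\frac{16q}\eta\sum_{s'}2^{-\eta|s-s'|/4}\le\frac{256q}{\eta^2}.\tag{13}$$

*The activation.* Keep a sampled candidate $e$ if
$$K_e=0,\qquad Y_e\le\frac1{4\Gamma},\qquad P_e<b_e.$$
Give it the modulation $z_e=b_e-P_e$, an integer between 1 and $R$. For $i\in e$, let $\pi_{e,i}=F_{s_e+1}(i)+P_{e,i}$. If $i$ is the transmitting atom, use the power
$$p_e=2^{-\pi_{e,i}}(2^{s_e}/L)^\tau\le1.$$

*Lemma 7.4:* The kept candidates form an activation.

*Proof:* They are node-disjoint, as noted above. We first show that neighboring atoms $i\in e$ and $i'\in e'$ of distinct kept candidates satisfy
$$\ell_{ii'}\le\pi_{e,i}+\pi_{e',i'}.\tag{14}$$
By symmetry, assume $s\le s'$. The pair is admissible, with scale $y>\psi(s,s')\ge s$. So $F_y(i)\le F_{s+1}(i)<R$. If $y>s'$, then also $F_y(i')\le F_{s'+1}(i')<R$, and Lemma 7.3 gives (14).

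Now let $y\le s'$. If $F_y(i')\ge R$, then $D>2R>F_s(i)$. The penalty (11) would then be $b_e$, and $e$ would not have been kept. So $F_y(i')<R$ and $D=F_y(i')-F_{s'+1}(i')$. The penalty is less than $b_e$, so (11) gives $\pi_{e,i}\ge F_y(i)+D$. Thus
$$\pi_{e,i}+\pi_{e',i'}\ge F_y(i)+F_y(i'),$$
and Lemma 7.3 again gives (14).

Let a kept candidate $e$ of scale $s$ go from $i$ to $j$, and put
$$U=\theta\,2^{\pi_{e,j}}(L/2^s)^{\eta/2}\ge\theta.$$
By (9), $\ell_{ij}\ge\pi_{e,i}+\pi_{e,j}+z_e$. By (8), the received signal is therefore at least $2^{z_e}U$.

The transmitter of another kept candidate, if it is a neighbor of $j$, lies in the same band. By (8) and (14), it contributes at most $2U\cdot2^{\tau s'+\eta s/2-\alpha y}$, where $y$ is the scale of its pair with $j$. These contributions total at most $2UY_e\le U/(2\Gamma)$. Noise and non-neighbors contribute at most $\sigma\le U/(2\Gamma)$. The SINR is thus at least $\Gamma2^{z_e}\ge\beta(z_e)$. □

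*Proof of Lemma 7.1:* The activation has value $\sum_lw_lz_l$ at least
$$Q=\sum_eX_e2^{s_e}\big[b_e(1-K_e-4\Gamma Y_e)-P_e\big].$$
Indeed, the bracket is at most $z_e$ for a kept candidate, and at most 0 for any other sampled candidate.

Both $K_e$ and $Y_e$ are independent of $X_e$. By (10), (12), (13) and Lemma 7.3,
$$\mathbb EQ\ge\frac{qRM}4\Big(\frac34-150q\Big)-96q^2RM\ge\frac{qRM}8 .$$
By (5), this is at least $q\eta RW/160\ge2^{-25}\varepsilon^3RW/\Gamma=2\kappa RW$.

Finally, $Q$ is an explicit multilinear quadratic polynomial in polynomially many variables $X_e$. Fix them one at a time without decreasing the conditional expectation. This gives an outcome with $Q\ge\mathbb EQ$. □

### D. Proof of Proposition 3.1

Consider the following linear constraints on prices $w\ge0$:

- For every choice of one path from $r_s$ to $r_d$ for each $r$, the path prices weighted by $x_r$ sum to at least 1.
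- For every activation, $\sum_lw_lz_l\le\kappa R$.

Every $w$ violates one of them. If $W<1$, shortest paths give a violated constraint. Otherwise Lemma 7.1 gives one.

With this separation procedure, the ellipsoid method [11] produces in polynomial time a family of activations whose constraints are already inconsistent with the path constraints. Consider the linear program that maximizes $\lambda$ subject to routing the rates $\lambda x_r$ by time-sharing this family. Its dual minimizes the largest value $\sum_lw_lz_l$ over the family, subject to $W\ge1$. The optimum is therefore at least $\kappa R$. Solving the program gives the routes and the schedule. □

### E. Proof of Proposition 3.2

1) Let $t=\mu^{1-\varepsilon}/h$. We use $\log(1+t)\le2t$ and $\log(1+t)\le2\log\mu$.

If $\mu^{\varepsilon^2/2}<32\Gamma$, then $\mu$ is bounded in terms of $\varepsilon$ and $\Gamma$. Activating one hop at a time with modulation 1 gives throughput at least $1/h\ge t/\mu$, which suffices.

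Otherwise, declare all nodes to be neighbors. Give the route of flow $f$ the weight $\omega_f\min\{1,t\}$, and set
$$\Delta=2\mu^{1-\varepsilon},\qquad R=\min\big\{Z,\lfloor(\varepsilon^2/4)\log\mu\rfloor\big\}\ge1.$$
Condition (1) is clear, and (2) holds because a route of $h_f$ hops has at most $2h_f$ nodes. Condition (3) holds because
$$8\Gamma4^R\Delta^{1+\varepsilon}\le32\Gamma\mu^{\varepsilon^2/2}\mu^{1-\varepsilon^2}\le\mu.$$
Proposition 3.1 gives throughput $\kappa R\min\{1,t\}$. For $t<1$, this is at least $\kappa t$. For $t\ge1$, it is at least $\kappa(\varepsilon^2/8)\min\{Z,\log\mu\}$. Both bounds suffice.

2) Take nodes $0,\dots,h$ and a flow from $0$ to $h$. Consecutive nodes have gain $\mu$, and all other pairs have gain 1. Thresholds are at least 2, so only consecutive nodes can communicate. The flow must cross all $h$ forward links.

In an activation of total power $P$, link $l$ has SINR at most $\mu p_l/(1+P-p_l)\le\mu p_l/P$. By concavity, the rates of the forward links sum to at most
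$$\sum_l\log(1+\mu p_l/P)\le h\log(1+\mu/h).$$
Hence $\lambda^*\le\log(1+\mu/h)$. The bound $\lambda^*\le Z$ holds at the source. □

### F. Proof of Proposition 4.1

1) Combine $\lambda^*\le Z$ with Proposition 3.2 for $h=N$. For $\gamma>1$, use $1-1/\gamma$ as the parameter $\varepsilon$ there.

2) Let $H$ be a graph on $n$ vertices, with $n$ large. Approximating its chromatic number $\chi$ within $n^{1-\xi}$ is NP-hard for every $\xi>0$ [15]. Its fractional chromatic number satisfies $\chi_f\le\chi\le(1+\ln n)\chi_f$ [16], so the same hardness holds for $\chi_f$.

Put $k=\lceil(4n)^{\gamma/(1-\gamma)}\rceil$, $N=3nk+1$ and $\mu=\lceil N^\gamma\rceil$. Then $2\Gamma\le\mu\le k$ and $n=\Theta(N^{1-\gamma})$. Take nodes $0,\dots,3nk$, gain $\mu$ between consecutive nodes, and one flow from $0$ to $3nk$.

Call the links $(3j,3j+1)$ *special*. Divide them into classes of $k$ links, one class for each vertex of $H$. For special links in adjacent classes, put gain 1, in both directions, between the transmitter of each and the receiver of the other. All remaining gains are 0. Again, the flow must cross every forward link of the path. We claim that
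$$\frac1{\chi_f+2}\le\lambda^*\le\frac{2Z}{\chi_f},\tag{15}$$
which proves part 2.

For the lower bound, the classes of an independent set of $H$ can be active together without interference. So can all the links $(3j+1,3j+2)$, and so can all the links $(3j+2,3j+3)$. Time $\chi_f+2$ thus moves one unit over every hop.

For the upper bound, fix an activation, and let $y_v\le1$ be the fraction of class $v$ that is active. Among any nonempty set of active classes, consider an active special link of least power. Its SINR requirement allows at most $\mu/2\le k$ active links in the adjacent classes of that set. Removing its class and repeating, we can order the active classes so that the earlier neighbors of each have total $y$-value at most 1.

In this order, assign to class $v$ a subset of $[0,2]$ of measure $y_v$, disjoint from those of its earlier neighbors. This shows that $y/2$ is a convex combination of independent sets of $H$. Under a schedule of throughput $\lambda$, every $y_v$ has time average at least $\lambda/Z$. Hence $\lambda/(2Z)\le1/\chi_f$.

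3) Use the same path with $k=1$, $N=3n+1$ and $\mu=\lceil N^\gamma\rceil$. Replace the cross gains as follows. For special links $j<j'$ that are adjacent in $H$, put gain $\mu^2$ from node $3j'$ to node $3j+1$, in that direction only.

These gains point backward, so the flow must still cross every forward link. An active special link has power at least $2/\mu$. It therefore causes interference at least $2\mu$ at each earlier adjacent special link, which then cannot be active. The active special links thus form an independent set of $H$. The schedule above remains valid, so (15) holds again. □

### G. Proof of Proposition 4.2

Proposition 3.2 with $\mu=h^4$ and $\varepsilon=1/2$ gives $\lambda^*=\Omega(\log h)$. The source cannot send faster than $4\log h$.

In one activation, consider the links with modulation $z$ and length in $[y,2y)$. Put $\Lambda=2^{z/4}y$. If there is such a link, then $\Lambda\le h$, because of the noise.

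Suppose that $n\ge2$ of these links have transmitters in a window of length $\Lambda$. Each of these transmitters is within $3\Lambda$ of each of the receivers. The link of least power thus has SINR at most $81\cdot2^z/(n-1)$, so $n\le82$. At most $2h/\Lambda$ windows cover the line. The sum of rate times length over the links considered is therefore at most
$$328\,h\,z\,2^{-z/4}.\tag{16}$$

Throughput $\lambda$ requires the time-averaged sum of rate times length to be at least $\lambda h$. Summing (16) over $z$ and over $k$ octaves proves part 1.

Let $z_0=8\log\log h$. Summed over all octaves and all $z>z_0$, (16) is $O(h)$. A single modulation $z$ thus gives throughput $O(1)$ if $z>z_0$, and at most $z_0$ otherwise. This proves part 2.

For part 3, consider a route carrying rate $\phi$. Credit each hop with the distance by which it extends the farthest point reached so far. The credits sum to $h$, and none exceeds the length of its hop. Each hop $l$ has $\phi\le z_0+c_l$, where $c_l$ is the capacity it obtains from modulations above $z_0$. Multiplying by the credits and summing gives $\phi h\le z_0h+O(h)$. □
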